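\documentclass[12pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}

\title[Hellinger loss and likelihood ratio under convex constraints]{Fluctuations of the Hellinger loss and the likelihood ratio under convex constraints on the log-density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Hellinger distance, shape constrained estimation, central limit theorem, likelihood ratio, log-concave density.}

\begin{document}
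\begin{abstract}
We study maximum likelihood estimation of a density whose logarithm is restricted to a convex set.
If the log-density ratios form a uniformly bounded set that is compact in the supremum norm, the standard deviation of the Hellinger loss is at most of the order $n^{-1/2}(1+(\delta D)^{1/4})$.
Here $D$ is the expected log-likelihood ratio and $\delta$ bounds the influence of one observation. This order cannot be improved.
If $\delta$ is small, $D$ is large and the loss is not too small compared with $D$, the log-likelihood ratio is asymptotically normal.
We then treat the log-concave maximum likelihood estimator in dimension $d\le3$, at densities whose negative logarithm has a continuous Hessian with eigenvalues bounded away from zero and infinity.
The square root of its likelihood ratio statistic is asymptotically normal, with a variance that depends on $d$ only.
For $d\le2$, its Hellinger loss fluctuates by at most $n^{-1/2+\eps}$.
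\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}
Rates of convergence of nonparametric maximum likelihood estimators are usually stated for the Hellinger loss, see~\cite{BM93,WS95,VW96}.
Such results give the size of the loss, but say little about its distribution.
Much more is known for the Grenander estimator of a monotone density.
Its $L_p$-errors satisfy central limit theorems~\cite{GHL99,KL05,Durot07}, and Lopuha\"a and Musta~\cite{LM16} proved one for the Hellinger loss, at smooth, strictly decreasing, positive densities on $[0,1]$.
Their theorem has two notable features.
The loss is of the order $n^{-1/3}$, but its fluctuations are of the parametric order $n^{-1/2}$.
Moreover, the limiting variance is the same for all these densities.

The proofs rest on an explicit description of the inverse of the estimator, which most constrained estimators do not have.
The main example is the log-concave maximum likelihood estimator on $\R^d$~\cite{CSS10}.
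Consistency and rates were obtained in~\cite{CS10,KS16,KDR19}, but for $d\ge2$ we are not aware of a central limit theorem for any global measure of its fit.

In the Gaussian sequence model, convexity can replace explicit formulas.
Projection onto a convex set is a contraction, so the norm of the error has bounded variance, see~\cite{vdGW17} and the earlier work~\cite{Chatterjee14}.
Normal approximations for likelihood ratios under convex constraints in that model are given in~\cite{GNP17,HSS22}.
For independent observations, concentration inequalities for excess risks can be found in~\cite{BM11,vdGW17}, and normal limits for likelihood ratios in unconstrained exponential families and for linear smoothers in~\cite{Portnoy88,FZZ01}.
Related questions for mixture models are studied in~\cite{GGMT26,ZV26}.

In this paper we ask how much of the behavior found in~\cite{LM16} follows from convexity of the set of log-densities.
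We first consider arbitrary convex sets of log-density ratios that are uniformly bounded and compact in the supremum norm.
Let $D$ be the expected log-likelihood ratio, and let $\delta$ be the bound on the influence of one observation defined in~\eqref{def:delta}.
We show that the Hellinger loss has fluctuations of order at most $n^{-1/2}$ as long as $\delta D$ is bounded, and that this can fail as soon as $\delta D\to\infty$.
For a fixed, sufficiently regular model, $n$ times the variance of the loss is asymptotically at most $1/8$, whatever the constraint and the true density.
The loss itself need not be asymptotically normal.
The log-likelihood ratio is, provided that $\delta\to0$, $D\to\infty$ and the loss is not too small compared with $D$.

Our main application is the log-concave estimator, with no further restriction on the model, in dimension $d\le3$.
We assume that $-\log f$ has a continuous Hessian with eigenvalues bounded away from zero and infinity, which includes all normal densities.
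For the log-likelihood ratio $L_n$ and the Hellinger loss $H_n$ we prove
\[
\sqrt{2L_n}-\sqrt{2D_n}\to N(0,\tau_d^2),
\qquad
\frac{4nH_n^2}{L_n}\to\frac{4-d}{4+d},
\]
where $D_n$ is nonrandom and of the order $n^{d/(d+4)}$, and $\tau_d^2>0$ does not depend on $f$.
For $d\le2$ we also show that $H_n$ stays within $O_P(n^{-1/2+\eps})$ of its median.
We do not prove asymptotic normality of $H_n$ itself.

The proofs write the loss as the derivative of a perturbed maximum, to which leave-one-out arguments apply.
The central limit theorem comes from concentration of the inner product of two estimators whose samples partly coincide.
This idea is borrowed from the theory of spin glasses~\cite{Chatterjee14b,CDP17}.

Section~\ref{sec:prep} contains the notation, the leave-one-out bounds and the approximations for the log-concave estimator.
The theorems are proved in Section~\ref{sec:main}, and Section~\ref{sec:disc} deals with particular models.

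\section{Definitions and preparatory results}
\label{sec:prep}
Let $X_1,\dots,X_n$ be independent with distribution $P$ and density $f$.
We write $Pu=\int u\,\mathrm dP$ and $\|u\|^2=nPu^2$, and denote the supremum norm by $\|u\|_\infty$. Put
\[
Z(u)=\sum_{i=1}^n\big(u(X_i)-Pu\big),
\qquad
\ell(u)=\sum_{i=1}^nu(X_i)-nP(e^u-1)=Z(u)-nP(e^u-1-u).
\]
If $fe^u$ is a density, then $\ell(u)$ is its log-likelihood ratio against $f$.
As observed in~\cite{Silverman82}, $c\mapsto\ell(u+c)$ is maximal when $fe^{u+c}$ is a density.
The Hellinger distance measures the concavity of $\ell$, because
\begin{equation}
\label{eq:midpoint}
2\ell\Big(\frac{u+v}2\Big)=\ell(u)+\ell(v)+nP\big(e^{u/2}-e^{v/2}\big)^2 .
\end{equation}
We maximize $\ell$ over a class $\U$, which may depend on $n$ and satisfies the following conditions.
\begin{itemize}
\item[(A1)] $\U$ is a convex set of measurable functions that contains $0$ and is compact for $\|\cdot\|_\infty$. Elements of $\U$ that agree $P$-almost everywhere are equal.
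\item[(A2)] $\|u\|_\infty\le b$ for all $u\in\U$.
\end{itemize}
Compactness and the last part of (A1) only serve to make maximizers exist and be unique and measurable.
We write $C_b$ for constants that depend only on $b$ and stay bounded when $b$ does.
Let $\hat u$ be the maximizer of $\ell$ over $\U$, and define
\[
L=\ell(\hat u),\qquad D=\E L,\qquad H^2=\tfrac12P\big(e^{\hat u/2}-1\big)^2 .
\]
With $T(u)=2(e^{u/2}-1)$ we have $\sqrt{8n}\,H=\|T(\hat u)\|$.
The influence of one observation will be controlled by
\begin{equation}
\label{def:delta}
\delta=\sup\big\{\|u-v\|_\infty:\ u,v\in\U,\ \|u-v\|^2\le\|u-v\|_\infty\big\}\le 2b .
\end{equation}

Call a set $\mathcal P$ of densities \emph{geometrically convex} if, together with $p$ and $q$, it contains the density proportional to $p^tq^{1-t}$ for all $t\in[0,1]$.
Suppose that $f\in\mathcal P$ and that $|\log(p/f)|\le b$ for all $p\in\mathcal P$. Then
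\begin{equation}
\label{def:model}
\U=\{u:\ \|u\|_\infty\le b,\ fe^u\text{ is proportional to an element of }\mathcal P\}
\end{equation}
is convex, $fe^{\hat u}$ is the maximum likelihood estimator in $\mathcal P$, $L$ is the log-likelihood ratio and $H$ is the Hellinger loss.

We also work on $\U^2$, with $\|(u,v)\|^2=\|u\|^2+\|v\|^2$.
A function $F$ is called \emph{$\kappa$-concave} if $F+\kappa\|\cdot\|^2/2$ is concave.
If $w$ maximizes such a function over a convex set, then for all $w'$ in that set
\begin{equation}
\label{eq:strong}
F(w)-F(w')\ge\kappa\|w-w'\|^2/2 .
\end{equation}
The function $\ell$ is $e^{-b}$-concave on $\U$.
We use the Efron--Stein inequality in the form $\Var G\le\sum_i\E(G-G^i)^2$, where $G$ is a function of independent variables and $G^i$ is any function of all but the $i$th of them~\cite[Theorem~3.1]{BLM13}.

\begin{lemma}
\label{lem:loo}
Assume (A1) and (A2), and let $\mathcal W$ be $\U$ or $\U^2$.
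Let $Y_1,\dots,Y_N$, with $N\le2n$, be independent with distribution $P$.
Put $Z_i(w)=a_i(w)(Y_i)-Pa_i(w)$, where $a_i(w)$ is a given coordinate of $w$ or the sum of its two coordinates.
Let $F=\sum_iZ_i-\Phi$ be $\kappa$-concave on $\mathcal W$, where $0<\kappa\le1$, and $\Phi$ is nonrandom and continuous with $|\Phi(w)|\le K\|w\|^2$.
Let $w,M$ be the maximizer and maximum of $F$, let $w^i,M^i$ be those of $F-Z_i$, and put $J_i=Z_i(w)-Z_i(w^i)$.
Then, with $C$ depending only on $b$, $\kappa$ and $K$,
\begin{gather}
\label{eq:loo1}
0\le M-M^i-Z_i(w^i)\le J_i,
\qquad
\kappa\|w-w^i\|^2\le J_i\le C\delta,\\
\label{eq:loo2}
\|w\|^2\le CM,\qquad \sum_i\E J_i\le C\,\E M,\qquad \Var M\le C\,\E M .
\end{gather}
\end{lemma}
\begin{proof}
The first claim follows from $M^i+Z_i(w^i)=F(w^i)\le F(w)\le M^i+Z_i(w)$.
Adding~\eqref{eq:strong} for $F$ and for $F-Z_i$ gives $\kappa\|w-w^i\|^2\le J_i$.
Let $\Delta$ be the coordinate of $w-w^i$ with the largest supremum norm.
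Then $\kappa\|\Delta\|^2\le J_i\le4\|\Delta\|_\infty$.
By convexity, $\kappa\Delta/4$ is a difference of two elements of $\U$, and it satisfies the restriction in~\eqref{def:delta}.
Hence $\|\Delta\|_\infty\le4\delta/\kappa$, which completes the proof of~\eqref{eq:loo1}.

Since $F(0)=0$, inequality~\eqref{eq:strong} gives $\|w\|^2\le2M/\kappa$, so that $\sum_iZ_i(w)=M+\Phi(w)\le CM$.
As $w^i$ is independent of $Y_i$, we have $\E Z_i(w^i)=0$, and the bound on $\sum_i\E J_i$ follows.
For the same reason,
\[
\E Z_i(w^i)^2\le\frac2n\E\|w^i\|^2\le\frac4n\E\big(\|w\|^2+J_i/\kappa\big).
\]
Therefore $\Var M\le2\sum_i\E Z_i(w^i)^2+2\sum_i\E J_i^2\le C\,\E M$.
\end{proof}

In particular, $\|\hat u\|^2\le C_bL$ and $\Var L\le C_bD$.
Next, let $X_1',\dots,X_n'$ be an independent copy of the sample.
For $0\le k\le n$, let $Z^{(k)}$, $\ell^{(k)}$ and $\hat u^{(k)}$ be defined as $Z$, $\ell$ and $\hat u$, but from the sample $X_1,\dots,X_k,X'_{k+1},\dots,X_n'$. Put
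\[
O_k=n\Cov_P\big(\hat u,\hat u^{(k)}\big),
\qquad\text{where }\Cov_P(u,v)=P(uv)-Pu\,Pv .
\]
We study $O_k$ by perturbing a maximum.
Let $F$ be $\kappa$-concave on $\U^2$ with maximizer $w_0$, and let $Q$ be a quadratic form with $|Q(w)|\le\|w\|^2/2$.
If $\|w-w_0\|=r$, then $Q(w)\le Q(w_0)+\|w_0\|r+r^2/2$. Together with~\eqref{eq:strong} this gives
\begin{equation}
\label{eq:perturb}
0\le\max(F+sQ)-\max F-sQ(w_0)\le s^2\|w_0\|^2/\kappa,
\qquad 0\le s\le\kappa/2 .
\end{equation}

\begin{lemma}
\label{lem:overlap}
Assume (A1), (A2) and $D\ge1$. Then $\E|O_k-\E O_k|\le C_bD^{3/4}$ for all $k$.
\end{lemma}
\begin{proof}
For $0\le s\le e^{-b}/2$, let $M_s$ be the maximum over $\U^2$ of $\ell(u)+\ell^{(k)}(v)+sn\Cov_P(u,v)$.
This function is $(e^{-b}/2)$-concave and has the form required in Lemma~\ref{lem:loo}.
By~\eqref{eq:perturb} and~\eqref{eq:loo2},
\[
0\le M_s-M_0-sO_k\le C_bs^2M_0,\qquad |O_k|\le C_bM_0 .
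\]
Since $\E M_0=2D$, we find $\E M_s\le C_bD$, and hence $\Var M_s\le C_bD$.
Thus $\E|O_k-\E O_k|\le C_b(D^{1/2}/s+sD)$. Take $s=e^{-b}D^{-1/4}/2$.
\end{proof}

For applications we need a standard maximal inequality.

\begin{lemma}
\label{lem:max}
Let $\mathcal G$ be a class of functions whose $\eps$-entropy for $\|\cdot\|_\infty$ is at most $K\eps^{-\alpha}$, where $0<\alpha<2$, and put $\beta=\alpha/(2+\alpha)$.
Let $\Omega$ consist of at most $e^m$ functions $\omega$ with values in $[0,1]$ and $nP\omega^2\le N$.
Suppose that the products $\omega g$ with $\|\omega g\|\le t$ are bounded by $B$. Then, with $C$ depending only on $K$ and $\alpha$,
\[
\E\sup_{\|\omega g\|\le t}|Z(\omega g)|\le CI\big(1+BI/t^2\big),
\qquad I=t\sqrt{1+m}+N^{\alpha/4}t^{1-\alpha/2}.
\]
If $t^2\ge\max(1,m,N^\beta)$, then $I\le3t^2$.
\end{lemma}
\begin{proof}
An $\eps$-net $(g_j)$ of $\mathcal G$ yields brackets $[\omega(g_j-\eps),\omega(g_j+\eps)]$ of $L_2(P)$-size at most $2\eps\sqrt{N/n}$.
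The bracketing integral up to $t/\sqrt n$ is therefore at most $CI/\sqrt n$, and the bound is Lemma~3.4.2 in~\cite{VW96}.
The last claim is immediate.
\end{proof}

The rest of this section concerns the log-concave estimator. We assume
\begin{itemize}
\item[(B)] $d\le3$ and $f=e^\varphi$, where $\varphi$ is twice continuously differentiable on $\R^d$ and the eigenvalues of $\Sigma(x)=-\nabla^2\varphi(x)$ lie in a fixed interval $[c_0,C_0]\subset(0,\infty)$.
\end{itemize}
Under (B) we put $\beta=d/(d+4)$, and $c,C$ denote positive constants that may depend on $f$.
Let $\hat f_n$ be the maximum likelihood estimator over all log-concave densities, and let
\[
\hat v=\log(\hat f_n/f),\qquad L_n=\ell(\hat v),\qquad H_n^2=\frac12\int\Big(\sqrt{\hat f_n}-\sqrt f\Big)^2 .
\]
Let $\V$ be the set of $u:\R^d\to[-\infty,\infty)$ for which $\varphi+u$ is concave.
Then $\ell(u)\le L_n$ for all $u\in\V$ with $0<Pe^u<\infty$.
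Since $\hat v=-\infty$ outside the convex hull of the sample, we must first approximate it by a bounded function.

For a cube $Q$, let $2Q$ and $3Q$ be its concentric dilations.
If $Q$ has center $x_Q$ and side at most one, and $u\in\V$ satisfies $|u|\le1$ on $2Q$, then $u-C_0|x-x_Q|^2/2$ is concave and bounded on $2Q$.
After rescaling $Q$ to the unit cube, it is therefore Lipschitz on $Q$, with a uniform constant.
Bounded Lipschitz concave functions on a cube have $\eps$-entropy at most $C\eps^{-d/2}$ for the supremum norm~\cite{Bronshtein76}.
So Lemma~\ref{lem:max} applies to the restrictions of these $u$ to $Q$, with $\alpha=d/2$ and the present value of $\beta$.

\begin{lemma}
\label{lem:interp}
Assume (B), and let $u\in\V$ and $a>0$.
\begin{itemize}
\item[(i)] If $|u(x)|\ge a$ and $8C_0r^2\le a$, then $|u|\ge a/8$ on a subset of the ball $B(x,r)$ of volume at least $cr^d$.
\item[(ii)] If $|u|\le a$ on $B(x,\sqrt a)$ and $u$ is differentiable at $x$, then $|\nabla u(x)|\le C\sqrt a$.
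\end{itemize}
\end{lemma}
\begin{proof}
Let $v$ be $\varphi+u$ minus the tangent plane of $\varphi$ at $x$.
Then $v$ is concave, $v(x)=u(x)$, and $|v-u|\le a/16$ on $B(x,r)$. Let $|z|\le r$.
If $v(x)\le-a$, then $v\le-a$ at one of the points $x\pm z$.
If $v(x)\ge a$, then $v(x+z)\le-a/4$ or $v(x+z/2)\ge a/4$.
In both cases $|v|\ge a/4$ on a fraction at least $1/(1+2^d)$ of the ball, which proves~(i).
For~(ii), use $u(x+z)\le u(x)+\nabla u(x)\cdot z+C_0|z|^2/2$, with $z$ of length $\sqrt a$ opposite to $\nabla u(x)$.
\end{proof}

Fix a smooth non-decreasing function $\psi$ with $\psi(t)=0$ for $t\le0$ and $\psi(t)=t-1$ for $t\ge2$.
For $\theta>0$, define the weight
\[
\omega=\omega_\theta=\exp\big\{-\beta\psi\big(\log(nf/n^\theta)\big)\big\}.
\]
It equals one where $nf\le n^\theta$, and elsewhere it is within constant factors of $(nf/n^\theta)^{-\beta}$. Put
\[
\ell_\omega(u)=\sum_{i=1}^n\omega(X_i)u(X_i)-nP\omega(e^u-1),
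\qquad
\mathcal E(A)=nP\big(\omega T(\hat v)^2\1_A\big).
\]

\begin{lemma}
\label{lem:weighted}
Assume (B). For all $\theta,\eps>0$, with probability tending to one,
\[
\ell_\omega(\hat v)+\mathcal E(\R^d)/8\le n^{\beta\theta+\eps}.
\]
\end{lemma}
\begin{proof}
All statements in this proof hold with probability tending to one.
Take the cubes $Q$ of a grid with side $(\log n)^{-2}$ that meet $B(0,C\sqrt{\log n})$, with $C$ so large that the complement of this ball has probability $o(1/n)$.
Their number is bounded by a power of $\log n$, and they contain all observations.
On each $3Q$, the oscillations of $\varphi$ and $\log\omega$ are $O((\log n)^{-3/2})$.
By Lemma~3(a) in~\cite{CS10}, $\limsup_n\|\hat f_n\|_\infty$ is almost surely bounded by a constant, so $\hat v\le C\log n$ on the cubes.
Write $N_Q=nP(Q)$ and $\omega_Q=\sup_Q\omega$, and note that $\omega_QN_Q^\beta\le Cn^{\beta\theta}$.

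Let $\bar v=\max(\hat v,-2)$. From $\hat v\le\bar v\le T(\hat v)$ and $e^u-1=T(u)+T(u)^2/4$ we get
\begin{equation}
\label{eq:cubes}
\ell_\omega(\hat v)+\mathcal E(\R^d)/4\le1+\sum_QZ(\omega\bar v\1_Q).
\end{equation}
We distinguish three kinds of cubes.
By Markov's inequality, those with $N_Q<n^{\beta\theta}$ contribute at most $n^{\beta\theta+\eps/2}$.

Next, suppose that $N_Q\ge n^{\beta\theta}$ and $|\hat v|\le1$ on $2Q$.
Apply Lemma~\ref{lem:max} with the single weight $\omega\1_Q/\omega_Q$ and $t=2^jN_Q^{\beta/2}$, for $0\le j\le\log_2n$.
The resulting bound is at most $CtN_Q^{\beta/2}$. By Markov's inequality, simultaneously for all these cubes,
\[
Z(\omega\bar v\1_Q)\le n^{\eps/3}\omega_QN_Q^{\beta/2}\big(N_Q^{\beta/2}+\|\hat v\1_Q\|\big)
\le\mathcal E(Q)/16+Cn^{\beta\theta+2\eps/3}.
\]

Finally, suppose that $N_Q\ge n^{\beta\theta}$ and $|\hat v|>1$ somewhere in $2Q$.
Lemma~\ref{lem:interp}(i) gives $\mathcal E(3Q)\ge c\,\omega_QN_Q$.
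Let $\xi_Q$ be the supremum of $|Z(\1_A)|$ over convex $A\subset Q$.
If $Q$ is divided into $k^d$ equal cubes, at most $Ck^{d-1}$ of them meet the boundary of $A$.
Hence $\E\xi_Q\le C(N_Q/k+\sqrt{k^dN_Q})$.
With $k$ of the order $N_Q^{1/(d+2)}$, we see that $\xi_Q/N_Q$ is bounded by a negative power of $n$, simultaneously for all cubes with $N_Q\ge n^{\beta\theta}$.
On $Q$, the function $\omega\bar v/\omega_Q$ is uniformly within $o(1)$ of $\max(\log\hat f_n-\varphi(x_Q),-2)$, which is bounded by $C\log n$ and has convex upper level sets.
Integrating over the levels gives
\[
Z(\omega\bar v\1_Q)\le\omega_Q\big(C\xi_Q\log n+o(N_Q)\big)=o(1)\,\mathcal E(3Q).
\]
The cubes $3Q$ have bounded overlap, so this kind contributes at most $\mathcal E(\R^d)/16$.
Insert the three bounds in~\eqref{eq:cubes}.
\end{proof}

For $0<\theta<1$ and $0<\nu<2/(d+4)$, define
\[
\U_n=\Big\{u\in\V:\ \|u\|_\infty\le n^{-\nu},\ u=0\text{ on }\{nf\le n^\theta\},\ \int(nf)^{1-\beta}u^2\,\mathrm dx\le n^\theta\Big\}.
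\]
By Lemma~\ref{lem:interp}(ii), its elements are Lipschitz with a constant that does not depend on $n$.
They vanish outside a ball of radius $C\sqrt{\log n}$.
So $\U_n$ satisfies (A1) and (A2) with $b=n^{-\nu}$.
Under (B), the symbols $\hat u$, $L$, $D$, $H$ and $O_k$ refer to this class.

\begin{lemma}
\label{lem:trunc}
Assume (B). For every $\theta\in(0,1)$ one can choose $\nu$ such that, with probability tending to one,
\[
0\le L_n-L\le n^\theta
\qquad\text{and}\qquad
\|T(\hat v)-T(\hat u)\|^2\le4n^\theta .
\]
\end{lemma}
\begin{proof}
Call $\theta_0>0$ \emph{good} if, for some $\nu>0$, with probability tending to one $|\hat v|\le n^{-\nu}$ on $\{nf\ge n^{\theta_0}\}$.
Every $\theta_0>1$ is good, because this set is eventually empty.

Let $\theta_0$ be good, $\theta>\theta_0$ and $\omega=\omega_\theta$.
Put $u^*=(1-\omega)\hat v$, with $u^*=0$ where $\omega=1$.
On $\{nf\ge n^\theta\}$ we have $|\nabla\omega|+|\nabla^2\omega|\le C\omega\log n$, and $|\nabla\hat v|\le Cn^{-\nu/2}$ almost everywhere by Lemma~\ref{lem:interp}(ii).
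Hence, in the sense of distributions on $\{nf>n^{\theta_0}\}$,
\[
\begin{split}
\nabla^2(\varphi+u^*)
&=(1-\omega)\nabla^2\log\hat f_n-\omega\Sigma-\nabla\omega\nabla\hat v^\top-\nabla\hat v\nabla\omega^\top-\hat v\nabla^2\omega\\
&\le-\omega\big(c_0-Cn^{-\nu/2}\log n\big)\mathrm{Id}\le0 .
\end{split}
\]
On $\{nf<n^\theta\}$ we have $u^*=0$. Thus $u^*\in\V$.
By convexity of the exponential function,
\[
0\le\ell(\hat v)-\ell(u^*)\le\ell_\omega(\hat v).
\]
Lemma~\ref{lem:weighted} now shows that for every $\eps>0$, with probability tending to one,
\begin{equation}
\label{eq:gap}
\ell(\hat v)-\ell(u^*)\le n^{\beta\theta+\eps},
\qquad
\mathcal E(\R^d)\le8n^{\beta\theta+\eps}.
\end{equation}
Let $\beta\theta<\theta'<\theta$. If $|\hat v(x)|>n^{-\nu'}$ at a point with $nf(x)\ge n^{\theta'}$, then Lemma~\ref{lem:interp}(i) gives $\mathcal E(\R^d)\ge cn^{\theta'-\nu'(2+d/2)}$.
This contradicts~\eqref{eq:gap} when $\nu'$ and $\eps$ are small.
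So every number larger than $\beta\theta_0$ is good, and by iteration every positive number is good.

Consequently~\eqref{eq:gap} holds for every $\theta\in(0,1)$, and $\|u^*\|_\infty\le n^{-\nu}$ for all sufficiently small $\nu>0$.
Moreover, $\int(nf)^{1-\beta}(u^*)^2\le Cn^{-\beta\theta}\mathcal E(\R^d)\le Cn^\eps$.
For small $\eps$ it follows that $u^*\in\U_n$ and $L_n-L\le n^\theta$.
The second claim follows from~\eqref{eq:midpoint} applied to $\hat v$ and $\hat u$.
\end{proof}

The last step identifies first order limits.
Let $\mathcal D_R$ be the set of continuous functions $h$ on $\R^d$ that vanish outside $[0,R]^d$ and for which $h(y)-|y|^2/2$ is concave.
This convex set is uniformly bounded and uniformly Lipschitz, with entropy of the order $\eps^{-d/2}$.
Let $W$ and $W'$ be standard white noises on $\R^d$ with correlation $\rho\in[0,1]$.
For $|s|\le1/2$, put $q_s(u,v)=(u^2+v^2)/2-suv$ and
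\begin{equation}
\label{def:mu}
m_R(s,\rho)=\E\sup_{h,h'\in\mathcal D_R}\Big\{W(h)+W'(h')-\int q_s(h,h')\Big\},
\qquad
\mu(s,\rho)=\sup_{R>0}\frac{m_R(s,\rho)}{R^d}.
\end{equation}
The density enters only through
\[
A(f)=\int f^{d/(d+4)}\,(\det\Sigma)^{2/(d+4)}\,\mathrm dx .
\]

\begin{lemma}
\label{lem:lln}
Assume (B), let $k/n\to\rho$ and $|s|\le1/2$, and let $M_n(s)$ be the maximum over $\U_n^2$ of
\[
F_s(u,v)=Z(u)+Z^{(k)}(v)-nPq_s(u,v).
\]
Then $\mu(s,\rho)<\infty$ and $n^{-\beta}M_n(s)\to A(f)\mu(s,\rho)$ in probability.
Moreover, $\hat u$ and the maximizer of $F_s$ have norm $O_P(n^{\beta/2})$.
\end{lemma}
\begin{proof}
Let $t=Kn^{\beta/2}$ with $K\ge1$.
Apply Lemma~\ref{lem:max} on each of the $O((\log n)^{d/2})$ unit lattice cubes $Q$ that meet $\{nf>n^\theta\}$.
Since $\sum_QP(Q)^{d/8}<\infty$, we obtain
\[
\E\sup_{u\in\U_n,\ \|u\|\le t}|Z(u)|\le\big(CK^{1-d/4}+o(1)\big)n^\beta .
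\]
If the maximizer of $F_s$ has norm larger than $t$, then by concavity $F_s\ge0$ at a point $(u,v)$ of norm $t$, where $Z(u)+Z^{(k)}(v)\ge t^2/4$.
This has probability at most $CK^{-1}+o(1)$.
The same argument applies to $\ell$. This proves the last claim and shows that $M_n(s)=O_P(n^\beta)$.

We continue with the lower bound. Fix $\eps\in(0,1/10)$.
Choose a box $[-j,j]^d$, with $j$ an integer, that carries a fraction at least $1-\eps$ of both $P$ and the integral $A(f)$.
Divide it into finitely many cubes $G$, on each of which $f_G\le f\le(1+\eps)f_G$ and $\Sigma_G\le\Sigma\le(1+\eps)\Sigma_G$, for a number $f_G$ and a matrix $\Sigma_G$. Put
\[
a_G=\Big(\frac{\sqrt{\det\Sigma_G}}{nf_G}\Big)^{2/(d+4)},
\qquad
B_G=a_G^{1/2}\Sigma_G^{-1/2},
\qquad\text{so that}\quad nf_Ga_G^2\det B_G=1 .
\]
Fix $R$, tile $\R^d$ by translates $S=x_S+B_G[0,R]^d$, and call the tiles contained in $G$ \emph{cells}.
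The number of cells in $G$ is asymptotic to $|G|R^{-d}(nf_G)^\beta(\det\Sigma_G)^{2/(d+4)}$.
Their total number is therefore $(1+O(\eps))A(f)n^\beta R^{-d}$ for large $n$.

For $h\in\mathcal D_R$, let $u_{S,h}(x)=a_Gh(B_G^{-1}(x-x_S))$.
These are exactly the continuous functions that vanish outside $S$ and satisfy $\nabla^2u\le\Sigma_G\1_S$ in the sense of distributions.
They are of the order $n^{-2/(d+4)}$, so for large $n$ every sum $\sum_Su_{S,h_S}$ belongs to $\U_n$.
If $M_S$ is the maximum of $F_s(u_{S,h},u_{S,h'})$ over $h,h'\in\mathcal D_R$, it follows that $M_n(s)\ge\sum_SM_S$.

Consider a sequence of cells with $f(x_S)/f_G\to\gamma\in[1,1+\eps]$.
Then $n\Cov_P(u_{S,h},u_{S,h'})\to\gamma\int hh'$.
By the Lindeberg theorem and the bracketing theorem for classes that change with $n$~\cite[Theorem~2.11.23]{VW96}, the processes $Z(u_{S,\cdot})$ and $Z^{(k)}(u_{S,\cdot})$ converge jointly in $\ell^\infty(\mathcal D_R)$ to $\sqrt\gamma\,W$ and $\sqrt\gamma\,W'$.
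The entropy integral is finite because $d<4$.
Hence $M_S$ converges in distribution to the supremum in~\eqref{def:mu} taken over $\sqrt\gamma\,\mathcal D_R$.
By concavity, the mean of this limit lies between $m_R$ and $\sqrt\gamma\,m_R$.
Replacing one observation changes $M_S$ by $O(a_G)$, and only if the old or the new value lies in $S$.
The Efron--Stein inequality thus gives $\Var M_S=O(1)$, so that the means converge as well. It also gives $\Var\sum_SM_S=O(n^\beta)$. We conclude that
\begin{equation}
\label{eq:cells}
n^{-\beta}\sum_SM_S=(1+O(\eps))A(f)R^{-d}m_R(s,\rho)+o_P(1),
\end{equation}
where the constant in $O(\eps)$ depends only on $d$.
As $R$ and $\eps$ are arbitrary, this proves the lower bound, and $\mu(s,\rho)$ is finite because $M_n(s)=O_P(n^\beta)$.

For the upper bound, let $(u,v)\in\U_n^2$ have norm at most $t$.
Choose a smooth function $\chi_0$ with compact support in $(0,1)^d$ and values in $[0,1-2\eps]$, equal to $1-2\eps$ on a set of volume $1-\eps$.
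Put $\chi_S(x)=\chi_0(B_G^{-1}(x-x_S)/R)$.
For $\eta\in(0,1)$, call $S$ \emph{regular} if $|u|$ and $|v|$ are at most $\eta R^2a_G$ at all points within distance $R\sqrt{a_G}$ of $S$.
On a regular cell, Lemma~\ref{lem:interp}(ii) gives $|\nabla u|\le CR\sqrt{\eta a_G}$, so that
\[
\nabla^2(\chi_Su)\le(1-2\eps)(1+\eps)\Sigma_G+C_\eps\sqrt\eta\,\mathrm{Id}\le\Sigma_G,
\]
if $\eta=\eta(\eps)$ is small enough. Here and below $C_\eps$ does not depend on $R$, $K$ or $n$.
The same holds for $v$.
Let $\chi$ be the sum of $\chi_S$ over the regular cells.
Then $F_s(\chi u,\chi v)\le\sum_SM_S$, because each $M_S$ is nonnegative. Since $q_s\ge0$,
\begin{equation}
\label{eq:cutoff}
F_s(u,v)\le\sum_SM_S+Z\big((1-\chi)u\big)+Z^{(k)}\big((1-\chi)v\big).
\end{equation}
By Lemma~\ref{lem:interp}(i), a cell that is not regular contributes at least $R^{d+4}/C_\eps$ to $\|(u,v)\|^2$ from its neighborhood of radius $CR\sqrt{a_G}$.
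These neighborhoods overlap at most $C_\eps$ times, and $P(S)\le C_\eps R^dn^{-\beta}$.
The cells that are not regular thus have total probability at most $C_\eps K^2R^{-4}$, which is below $\eps$ for large $R$.
In that case $P(1-\chi)^2\le5\eps$ for large $n$.
There are at most $e^m$ possible functions $\chi$, with $m=C_\eps n^\beta R^{-d}$, and all of them vanish outside the box.
Apply Lemma~\ref{lem:max} on each unit cube $Q$, with the weights $(1-\chi)\1_Q$ and $N=n\min(P(Q),5\eps)$.
The supremum over $(u,v)$ of the last two terms in~\eqref{eq:cutoff} is then bounded by a random variable with mean at most
\[
n^\beta\Big\{C_\eps KR^{-d/2}+CK\sum_Q\min\big(P(Q),5\eps\big)^{d/8}+o(1)\Big\}.
\]
Choose first $K$ large, then $\eps$ small and then $R$ large.
The upper bound follows from~\eqref{eq:cutoff}, \eqref{eq:cells} and $R^{-d}m_R\le\mu$.
\end{proof}

\section{Main results}
\label{sec:main}
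We start with the Hellinger loss. The bound holds for every $n$ and involves no entropy condition. We write $\sd$ for the standard deviation.

\begin{theo}
\label{theo:hellinger}
Assume (A1) and (A2). Then
\[
\sd\big(\sqrt{8n}\,H\big)\le e^{5b/2}+C_b(\delta D)^{1/4}.
\]
\end{theo}
\begin{proof}
Let $s>0$ and $a=e^bs$, and define
\[
Q(u)=\big(a^2+\|T(u)\|^2\big)^{1/2}-a .
\]
Then $\|T(u)\|-a\le Q(u)\le\|T(u)\|$ and $0\le sQ(u)\le\|u\|^2/2$, and $Q$ is $e^{b/2}$-Lipschitz on $\U$ for $\|\cdot\|$.
By the Cauchy--Schwarz inequality, the second derivative of $Q$ at $u$ in a direction $h$ is at least
\[
\frac{nP\big(T(u)T''(u)h^2\big)}{a+Q(u)}
=\frac{nP\big(e^{u/2}(e^{u/2}-1)h^2\big)}{a+Q(u)}
\ge-\frac{\min(b/2,1/4)}{a}\|h\|^2 .
\]
Since $1-\min(b/2,1/4)\ge e^{-b}$, the function $\ell-sQ$ is $e^{-2b}$-concave.
Apply Lemma~\ref{lem:loo} to $\ell$ and to $\ell-sQ$, and mark the corresponding objects by the subscripts $0$ and $s$.
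Because $M_s\le M_0=L$,
\begin{equation}
\label{def:Lambda}
\Lambda:=\sup_{s\ge0}\sum_i\E J_{s,i}^2\le C_b\,\delta D .
\end{equation}
Adding~\eqref{eq:strong} for the two functions gives $e^{-2b}\|w_0-w_s\|^2\le s(Q(w_0)-Q(w_s))$, and similarly when $Z_i$ is removed. Hence
\[
\|w_0-w_s\|\le se^{5b/2},
\qquad
\|w_0^i-w_s^i\|\le se^{5b/2}.
\]
Let $G=(M_0-M_s)/s$. Then $Q(w_s)\le G\le Q(w_0)$, so that
\[
\big|G-\sqrt{8n}\,H\big|\le a+se^{3b}\le2se^{3b}.
\]
With $G^i=(M_0^i-M_s^i)/s$, inequality~\eqref{eq:loo1} gives
\[
s|G-G^i|\le|Z_i(w_0^i-w_s^i)|+\max(J_{0,i},J_{s,i}).
\]
The function $w_0^i-w_s^i$ is independent of $X_i$, so $\E Z_i(w_0^i-w_s^i)^2\le s^2e^{5b}/n$.
The Efron--Stein and Minkowski inequalities yield $\sd G\le e^{5b/2}+(2\Lambda)^{1/2}/s$.
Optimizing over $s$, we find
\begin{equation}
\label{eq:Lambda}
\sd\big(\sqrt{8n}\,H\big)\le e^{5b/2}+C_b\Lambda^{1/4},
\end{equation}
and the theorem follows from~\eqref{def:Lambda}.
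\end{proof}

The term $(\delta D)^{1/4}$ has no counterpart in the Gaussian sequence model.
The next result shows that it is needed, and that convexity does not make the loss asymptotically normal.

\begin{prop}
\label{prop:sharp}
Let $\theta=\theta_n\in(0,1]$ with $n\theta^2\to\infty$, and let $g:\R\to[0,1]$ be nonconstant and $1$-Lipschitz.
There is a sequence of geometrically convex models satisfying (A1) and (A2), with $b=O(\theta)$ and $\delta D=O(n\theta^2)$, such that
\[
(n\theta^2)^{-1/4}\sqrt{8n}\,H\to g(\xi)/2
\]
in distribution, where $\xi$ is standard normal.
\end{prop}
\begin{proof}
Let $P$ be uniform on a set of $2n^3$ points, and let $y$ be a function with values $\pm1$ and $Py=0$.
Put $\eps=\theta^{1/2}n^{-1/4}/2=o(\theta)$ and $\Gamma=\log\cosh$.
For a subset $A$ of size $n$, define
\[
z_A=n^{-1/2}\sum_{x\in A}y(x),\qquad a_A=\eps g(z_A),\qquad u_A=\big(\theta+\Gamma(a_A)\big)\1_A+a_Ay,
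\]
and let $a_\emptyset=0$ and $u_\emptyset=0$.
The model consists of the densities proportional to $fe^u$, where $u=\sum_B\pi_Bu_B$ is a convex combination.
Then $b$ and $\delta$ are $O(\theta)$, and $D=O(n\theta)$.

With probability tending to one, the observations are distinct and form a set $A$.
Uniformly in $\pi$, we have $n\log Pe^u=n\Gamma(\sum_B\pi_Ba_B)+o(1)$.
Put $k_B=n-|A\cap B|$.
As $\Gamma\ge0$ and $\Gamma''\le1$, the log-likelihood of the density given by $u$ exceeds that of the density given by $u_A$ by at most
\[
\sum_B\pi_B\Big\{-\theta k_B+\frac n2(a_B-a_A)^2+\sqrt n\,|z_A|\,|a_B-a_A|\Big\}+o(1).
\]
Since $|a_B-a_A|\le\eps\min(1,2k_B/\sqrt n)$, the expression in braces is at most $k_B(-3\theta/4+2\eps|z_A|)$.
This is nonpositive for all $B$ with probability tending to one.
By~\eqref{eq:midpoint}, the estimator is then within Hellinger distance $o(n^{-1/2})$ of the density given by $u_A$.
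Therefore $\sqrt{8n}\,H=(1+o(1))\sqrt n\,\eps g(z_A)+o_P(1)$, and $z_A$ is asymptotically standard normal.
\end{proof}

To state the central limit theorem for the likelihood ratio, define
\[
V=\E O_n=\E\,n\Var_P(\hat u),
\qquad
\sigma^2=\frac1n\sum_{k=0}^{n-1}\E O_k .
\]
We always have $V\le C_bD$.
In the situation of~\eqref{def:model}, $|P\hat u|=\log Pe^{\hat u-P\hat u}\le C_b\Var_P(\hat u)$.
So in that case $V$, $\E\|\hat u\|^2$ and $n\E H^2$ are within factors $C_b$ of each other.

\begin{theo}
\label{theo:clt}
Consider a sequence of classes satisfying (A1) and (A2), with $b$ bounded, and suppose that
\begin{equation}
\label{eq:cond}
\big(\delta^{1/2}+D^{-1/8}\big)\,D/V\to0 .
\end{equation}
Then $(L-D)/\sigma\to N(0,1)$ in distribution and $\Var L/\sigma^2\to1$.
Moreover, $V^2/(C_bD)\le\sigma^2\le V$ for large $n$.
\end{theo}
\begin{proof}
Condition~\eqref{eq:cond} implies $D\to\infty$.
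Let $\F_k$ be generated by $X_1,\dots,X_k$, and let $\hat u^i$, $L^i$ and $J_i$ be as in Lemma~\ref{lem:loo} for $F=\ell$.
Given $\F_k$, the functions $\hat u$ and $\hat u^{(k)}$ are independent and identically distributed. Hence
\begin{equation}
\label{eq:Ok}
\E[O_k\mid\F_k]=n\Var_P\big(\E[\hat u\mid\F_k]\big),
\end{equation}
so that $0\le\E O_k\le V$.
Apply the Efron--Stein inequality to $\hat u(x)$ given $\F_k$, and integrate over $x$. Since the $J_i$ have equal means,
\[
V-\E O_k\le\sum_{i>k}\E\|\hat u-\hat u^i\|^2\le C_b(1-k/n)D .
\]
Thus $\E O_k\ge V/2$ whenever $1-k/n\le V/(2C_bD)$.
As $V/n\le b^2$, it follows that $\sigma^2\ge V^2/(4C_bD)-b^2$.
With~\eqref{eq:cond}, this proves the last claim and shows that
\begin{equation}
\label{eq:negl}
\delta D+D^{3/4}=o(\sigma^2).
\end{equation}

Write $L-L^i=Z_i(\hat u^i)+r_i$, where $0\le r_i\le J_i$. Because $L^i$ and $\hat u^i$ do not depend on $X_i$,
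\[
L-D=\sum_{i=1}^n\big(g_i(X_i)-Pg_i\big)+\sum_{i=1}^n\big(\E[r_i\mid\F_i]-\E[r_i\mid\F_{i-1}]\big),
\qquad g_i=\E[\hat u^i\mid\F_{i-1}].
\]
Both sums are martingales.
The second has variance at most $\sum_i\E J_i^2\le C_b\delta D=o(\sigma^2)$.
The first has increments bounded by $2b=o(\sigma)$ and conditional variance $\sum_i\Var_P(g_i)$.
By~\eqref{eq:loo1}, $\|g_i-\E[\hat u\mid\F_{i-1}]\|\le C_b$, and we know that $\E\|\hat u\|^2\le C_bD$.
Therefore~\eqref{eq:Ok} and Lemma~\ref{lem:overlap} give
\[
\E\big|n\Var_P(g_i)-\E O_{i-1}\big|\le C_bD^{1/2}+\E|O_{i-1}-\E O_{i-1}|\le C_bD^{3/4}.
\]
By~\eqref{eq:negl}, $\sigma^{-2}\sum_i\Var_P(g_i)\to1$ in mean.
This proves the claim about the variance, and asymptotic normality follows from the martingale central limit theorem~\cite[Corollary~3.1]{HH80}.
\end{proof}

For a fixed model, the conditions of both theorems can be expressed by two exponents.

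\begin{cor}
\label{cor:fixed}
Let $\U$ be given by~\eqref{def:model} for a model and a density $f$ that do not depend on $n$, and assume (A1).
Suppose that the $\eps$-entropy of $\U$ for $\|\cdot\|_\infty$ is at most $K\eps^{-\alpha}$, with $0<\alpha<2$, and that for some $\gamma>0$,
\[
\|u-v\|_\infty^{2+\gamma}\le KP(u-v)^2,\qquad u,v\in\U .
\]
\begin{itemize}
\item[(i)] If $\alpha\gamma\le2$, then $\Var H=O(1/n)$.
\item[(ii)] If $\alpha\gamma<2$, then $\limsup_nn\Var H\le1/8$.
\item[(iii)] If $\liminf_nn^{-\alpha/(2+\alpha)}\E L>0$, then $(L-\E L)/\sd L\to N(0,1)$ in distribution.
\end{itemize}
\end{cor}
\begin{proof}
Put $\beta=\alpha/(2+\alpha)$.
As at the start of the proof of Lemma~\ref{lem:lln}, Lemma~\ref{lem:max} gives $L=O_P(n^\beta)$.
Since $\Var L\le C_bD$, this implies $D=O(n^\beta)$.
From~\eqref{def:delta} we get $\delta\le(K/n)^{1/(1+\gamma)}$.
Hence $\delta D$ is bounded if $\alpha\gamma\le2$ and tends to zero if $\alpha\gamma<2$. Theorem~\ref{theo:hellinger} gives~(i).

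For~(ii), fix $b'>0$.
If $\|\hat u\|_\infty>b'$, then $\|\hat u\|^2$, and therefore $L$, exceeds a fixed multiple of $n$.
By Chebyshev's inequality this has probability $O(D/n^2)=o(1/n)$.
Otherwise $\hat u$ is also the maximizer over $\{u\in\U:\|u\|_\infty\le b'\}$, a class for which $\delta$ and $D$ are not larger.
So $\limsup_n8n\Var H\le e^{5b'}$, and we let $b'\downarrow0$.

In case~(iii), $L/D\to1$ in probability.
On $\{u\in\U:\|u\|\le\eps n^{\beta/2}\}$ the supremum norm tends to zero uniformly.
By Lemma~\ref{lem:max}, the supremum of $Z$ over this set has mean at most $(C\eps^{1-\alpha/2}+o(1))n^\beta$.
Since $L\le Z(\hat u)$, for small $\eps$ and large $n$ we have $\|\hat u\|>\eps n^{\beta/2}$ with probability at least $1/2$.
Thus $D/V$ is bounded and~\eqref{eq:cond} holds.
\end{proof}

We now turn to the log-concave estimator.
The function $\mu(s,\rho)$ in~\eqref{def:mu} is finite and convex in $s$.
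Let $q(\rho)$ be its right derivative at $s=0$, and put
\[
\lambda_d=\frac{\mu(0,1)}2,
\qquad
\tau_d^2=\frac1{2\lambda_d}\int_0^1q(\rho)\,\mathrm d\rho .
\]
We have $\lambda_d>0$, because $\mathcal D_R$ contains $\pm h$ for a small smooth function $h\ne0$.
Both constants depend only on $d$.

\begin{theo}
\label{theo:logconcave}
Assume (B). Then $0<\tau_d^2\le(4-d)/(4+d)$, and the following holds.
\begin{itemize}
\item[(i)] There are nonrandom $D_n$, with $D_n/n^{d/(d+4)}\to\lambda_dA(f)$, such that
\[
\sqrt{2L_n}-\sqrt{2D_n}\to N(0,\tau_d^2)\qquad\text{in distribution.}
\]
\item[(ii)] $4nH_n^2/L_n\to(4-d)/(4+d)$ in probability.
\item[(iii)] If $d\le2$, then $H_n-\operatorname{med}(H_n)=O_P(n^{-1/2+\eps})$ for every $\eps>0$.
\end{itemize}
\end{theo}
\begin{proof}
Take $\theta<\beta/2$, choose $\nu$ as in Lemma~\ref{lem:trunc}, and let $D_n=D$ be the mean of $L$ for the class $\U_n$.
By that lemma,
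\begin{equation}
\label{eq:transfer}
L_n-L=o_P(n^{\beta/2}),
\qquad
H_n-H=O_P(n^{(\theta-1)/2}).
\end{equation}

We first determine the limit of $O_k$ when $k/n\to\rho$.
On $\U_n$ we have $|\ell(u)-Z(u)+\|u\|^2/2|\le n^{-\nu}\|u\|^2$.
Let $w_0$ maximize the function $F_0$ of Lemma~\ref{lem:lln}.
By the norm bounds in that lemma, both $\ell(\hat u)+\ell^{(k)}(\hat u^{(k)})$ and $F_0(\hat u,\hat u^{(k)})$ equal $M_n(0)+o_P(n^\beta)$.
Taking $k=n$ gives $n^{-\beta}L\to\lambda_dA(f)$ in probability.
Since $\Var L\le CD$, it follows that $n^{-\beta}D\to\lambda_dA(f)$ and that $n^{-\beta}L$ has bounded second moment.
Furthermore, $\|(\hat u,\hat u^{(k)})-w_0\|^2=o_P(n^\beta)$ by~\eqref{eq:strong}.
Apply~\eqref{eq:perturb} to $F_0$ and $Q(u,v)=nP(uv)$, use Lemma~\ref{lem:lln}, and let $s\downarrow0$. We obtain
\begin{equation}
\label{eq:overlap limit}
n^{-\beta}\,nP\big(\hat u\hat u^{(k)}\big)\to A(f)q(\rho)\qquad\text{in probability.}
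\end{equation}
Because $\hat f_n$ is a density, $PT(\hat v)=-2H_n^2=O_P(n^{\beta-1})$.
Also $\|\hat u-T(\hat v)\|=o_P(n^{\beta/2})$ by Lemma~\ref{lem:trunc}.
Hence $n(P\hat u)^2=o_P(n^\beta)$, and $n^{-\beta}O_k$ has the limit in~\eqref{eq:overlap limit} as well.
It has bounded second moment, uniformly in $k$, because $\|\hat u\|^2\le CL$.
By uniform integrability and bounded convergence,
\begin{equation}
\label{eq:V sigma}
n^{-\beta}V\to A(f)q(1),
\qquad
n^{-\beta}\sigma^2\to A(f)\int_0^1q(\rho)\,\mathrm d\rho .
\end{equation}

Next we compute $q(1)$.
For $\rho=1$, by symmetry and concavity, we may take $h=h'$ in~\eqref{def:mu}.
The expression in braces is then $2W(h)-(1-s)\int h^2$.
Substitute $h(y)=r^2g(y/r)$, where $g\in\mathcal D_{R/r}$ and $r^{2+d/2}(1-s)=1$.
As a process in $g$, the expression has the same distribution as $r^{2+d/2}(2W(g)-\int g^2)$. Therefore
\[
\mu(s,1)=r^{2-d/2}\mu(0,1)=2\lambda_d(1-s)^{-(4-d)/(4+d)},
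\qquad
q(1)=2\lambda_d\,\frac{4-d}{4+d}>0 .
\]
Since $8nH^2=(1+o(1))\|\hat u\|^2$, part~(ii) follows from~\eqref{eq:overlap limit} with $k=n$ and from~\eqref{eq:transfer}.

We have shown that $D/V$ is bounded and $D\to\infty$, while $\delta\le2n^{-\nu}$.
So Theorem~\ref{theo:clt} applies.
By~\eqref{eq:V sigma}, $\sigma^2/(2D)\to\tau_d^2$, and the bounds on $\sigma^2$ in that theorem give the bounds on $\tau_d^2$.
With~\eqref{eq:transfer} we get $(L_n-D_n)/\sqrt{2D_n}\to N(0,\tau_d^2)$, and the delta method gives~(i).

It remains to prove~(iii).
We use~\eqref{eq:Lambda}, with a bound on $\Lambda$ that takes the location of each observation into account.
Fix $s\ge0$ in the proof of Theorem~\ref{theo:hellinger}, drop it from the notation, and put $\Delta_i=w-w^i$. Then
\[
c\|\Delta_i\|^2\le J_i=\Delta_i(X_i)-P\Delta_i\le4n^{-\nu}.
\]
Let $\zeta=\min(1,(nf)^{-1/3})$. We claim that $J_i\le C\zeta(X_i)$.
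If $J_i\le2|P\Delta_i|$, then $J_i\le C\sqrt{J_i/n}$, so that $J_i\le C/n$.
Otherwise $\Delta_i(X_i)\ge J_i/2>0$, which forces $nf(X_i)>n^\theta$.
Since $\Delta_i$ is Lipschitz, it is at least $J_i/4$ on a ball of radius $cJ_i$ around $X_i$, on which $f$ varies by a bounded factor.
Thus $J_i\ge c\,nf(X_i)J_i^{d+2}$. As $d\le2$, the claim follows in both cases.

Because $w^i$ is independent of $X_i$,
\[
\sum_i\E\,\zeta(X_i)J_i=\E Z(\zeta w)+\sum_i\E\big[P(\zeta\Delta_i)-\zeta(X_i)P\Delta_i\big].
\]
We have $\E P\Delta_i^2\le CD/n^2$ by Lemma~\ref{lem:loo}, and $P\zeta^2\le Cn^{-2/3}$.
By the Cauchy--Schwarz inequality, the last sum is at most $C(DP\zeta^2)^{1/2}=o(1)$.
For the first term, use the grid cubes $Q$ of side $(\log n)^{-2}$ that meet $\{nf>n^\theta\}$, and let $N=n\sup_Qf$.
The integral constraint in $\U_n$ gives $\|u\1_Q\|^2\le t^2:=Cn^\theta N^\beta$.
On $Q$ we have $\zeta\le CN^{-1/3}$, and $\beta\le1/3$. Hence Lemma~\ref{lem:max} gives
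\[
\E\sup_{u\in\U_n}|Z(\zeta u\1_Q)|\le CN^{-1/3}t^2\le Cn^\theta .
\]
Summing over the cubes, we find $\Lambda=O(n^{2\theta})$.
By~\eqref{eq:Lambda} and~\eqref{eq:transfer}, $H_n-\E H=O_P(n^{(\theta-1)/2})$, and the same then holds with the median of $H_n$ in place of $\E H$.
Since $\theta$ can be arbitrarily small, this proves~(iii).
\end{proof}

\section{Discussion}
\label{sec:disc}
The proof of Theorem~\ref{theo:logconcave} shows why the variance does not depend on the density.
To first order, the estimation problem consists of $A(f)n^{d/(d+4)}$ unit volumes of one Gaussian problem.
The mean and the variance of $L_n$ are both proportional to this number, which cancels when we take a square root.
The same cancellation occurs for $nH^2$ in~\cite{LM16}.

One consequence concerns the likelihood ratio test of multivariate normality against log-concave alternatives, for $d\le3$.
Under the null hypothesis, its log-likelihood ratio differs from $L_n$ by a parametric log-likelihood ratio, which is $O_P(1)$.
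Part~(i) of Theorem~\ref{theo:logconcave} therefore holds for this statistic too.
We identify the centering $D_n$ only to first order, so it cannot be replaced by $\lambda_dA(f)n^{d/(d+4)}$ on the basis of our results.
For this test the null distribution is free of parameters, by affine equivariance, and can be simulated.

As an example for Corollary~\ref{cor:fixed}, consider the densities on $[0,1]^d$ proportional to $e^\phi$, where $\phi$ ranges over a convex subset of a H\"older ball of order $r>d/2$ that is closed in the supremum norm.
Monotonicity, additivity, log-concavity and total positivity are all allowed as additional constraints.
The classical entropy and interpolation inequalities give $\alpha=\gamma=d/r$.
At every density in such a model, the Hellinger loss has variance $O(1/n)$ if $r\ge d/\sqrt2$, and $\limsup_nn\Var H\le1/8$ if $r>d/\sqrt2$.
This covers Lipschitz log-densities on an interval, whose entropy exponent is that of the monotone model.

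Another example is the class of densities on $[0,1]^d$ with a concave logarithm and a given bound on the Lipschitz constant of that logarithm.
Here $\alpha=d/2$ and $\gamma=d$.
For $d\le2$ we obtain $\Var H=O(1/n)$ at every density in the class, without any assumption on its curvature.

Our results do not contain the theorem of~\cite{LM16}.
The class of monotone log-densities is not compact in the supremum norm, and for the Hellinger loss we prove concentration and not a limit law.
In view of Proposition~\ref{prop:sharp}, a central limit theorem for $H_n$ in the multivariate log-concave model will have to use more than convexity.

\end{document}
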